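# Can a Lottery Survive Selection? Fast Random Consensus for an Open Set of In-Context Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations of language-model agents that learn from one another can agree on a label by chance. Current theory treats this lottery as a finite-size effect: away from exact neutrality or symmetry, a large enough population has a predictable winner. We examine this principle in the well-mixed naming game, for general finite-context policies that use only labels present in their context. For two labels and conformist policies, we prove it on all subexponential time scales. In general, it fails on an open set. For any $p\in(0,1)$ and $\varepsilon>0$, we construct an open set of such policies, with thirteen labels and a sufficiently long fixed context, that has the following property. For all large $N$, a population of $N$ agents with uniformly random initial contexts agrees within $O(N\log N)$ interactions on one label with probability at least $p-\varepsilon$, and on another with probability at least $1-p-\varepsilon$. The lottery therefore survives every sufficiently small fixed bias or change of temperature, however large the population. Such policies exist arbitrarily close to neutral frequency matching. In our construction, rare labels postpone the decision until chaotic collective dynamics have amplified sampling noise to macroscopic size. The same result holds for the thirteen-type Moran process with frequency-dependent fitness.

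## 1 Introduction

When many agents agree, one would like to know whether a second run would give the same answer. Naming games make this question precise. Populations of large language models (LLMs) form conventions through pairwise exchanges [1]. In the two-label games studied by Flint et al. [2], the winning convention becomes predictable above a critical population size.

Tanaka [3] explains this size effect through Quantized Simplex Gossip (QSG), a model of *mutual in-context learning*. Sampling noise produces *memetic drift*, which picks a random winner in order $N^2$ interactions. A diffusion approximation predicts that a bias $h$ overcomes this drift once $N|h|$ is large, as in Kimura's theory of fixation [4]. Similar conclusions arise elsewhere. For example, in the cyclic competition model of Berr et al. [5], generic rates make the surviving species deterministic as $N\to\infty$. These findings suggest a general principle: *a large population that reaches consensus quickly holds a lottery only if its parameters are finely tuned.*

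An LLM need not follow the linear update of QSG, however. It acts through a table that maps each context to a distribution over labels [2]. Rigorous results cover special rules, such as the monotone memoryless rules whose consensus times Mossel classifies [6]. We ask whether the principle holds for general tables.

There is a strong reason to expect that it does. Over bounded times, the population follows its mean-field equation up to errors of order $N^{-1/2}$. If the mean-field orbit converges to a stable consensus, the winner is determined. Known ways of retaining randomness do not immediately help. A start on the stable manifold of a saddle gives a random outcome in logarithmic time [7], but a bias generally moves that manifold away from an interior starting point. Escape across an unstable periodic orbit has a random phase [8], but takes exponential time. Intermingled basins can be robust [9], but almost every initial point still has a deterministic fate.

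We show that the principle nevertheless fails. Our construction combines two known phenomena: the slowing of an attracting heteroclinic cycle [10] and the amplification of intrinsic noise by chaos [11]. Cycles through chaotic sets appear in [12], and chaos has been proposed as a source of evolutionary unpredictability [13]. To our knowledge, no earlier theorem gives an open set of population processes with fast absorption and a winner that stays random as $N\to\infty$.

Our results are as follows.

1. **Selection for conformists.** For two labels and any monotone policy, an average bias excludes the disfavored label for exponentially many interactions (Sec. 3.1).
2. **Robust lotteries.** With thirteen labels, an open set of imitative policies yields fast random consensus, with odds as close as desired to any prescribed value (Sec. 3.2).
3. **Realization of selection fields.** Small departures from frequency matching approximate any smooth frequency-dependent selection, with control of rare labels down to extinction (Sec. 3.3).
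4. **Evolutionary dynamics.** The same lottery occurs in the Moran process, under selection that does not weaken with $N$ (Sec. 3.5).

The lottery policies are constructed. We do not claim that an existing LLM is among them.

## 2 Modeling: Finite-Context Gossip

We use the speaker–listener protocol of the LLM experiments in [3], with random initial contexts in place of empty ones. There are $K$ labels, $\Delta^{K-1}$ is the probability simplex, and $e_k$ is its $k$th vertex.

**Assumptions.**

- **A1. Finite context.** Each of $N$ agents stores the last $H$ labels it heard, $w=(w_1,\dots,w_H)$, newest first. Initially all stored labels are independent and uniform.
- **A2. Well-mixed pairs.** Each interaction uses a uniformly random ordered pair of distinct agents.
- **A3. One-token messages.** A speaker with context $w$ draws a label $k$ from $f(w)\in\Delta^{K-1}$. The listener adds $k$ to its context and forgets its oldest label.
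- **A4. Imitation.** The common *policy* $f$ satisfies $f_k(w)=0$ whenever $k$ does not occur in $w$.

*Consensus on $k$* means that every context is $(k,\dots,k)$. It is absorbing by A4.

**Policy space and bias.** The policies satisfying A4 form a polytope $\mathcal P_{K,H}$. "Open" always means relatively open in this polytope. Its relative interior contains the *frequency-matching* policy

$$f^0(w)=\frac1H\sum_{j=1}^H e_{w_j},$$

which is the finite-context counterpart of neutral QSG. The bias and temperature of [3] act by $f_k\mapsto f_ke^{h_k}$ and $f_k\mapsto f_k^{1/T}$, followed by normalization. Both preserve A4. A property that holds on an open set therefore survives these changes when they are small, even if the bias $h_k(w)$ depends arbitrarily on the context. Policies never depend on $N$.

## 3 Analysis and Large-Population Laws

### 3.1 Conformist policies obey selection

With two labels $A,B$, call a policy *conformist* if replacing a $B$ by an $A$ in a context never decreases $f_A$.

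**Theorem 1 (Selection for conformists).** *Let $f\in\mathcal P_{2,H}$ be conformist. Suppose that the average of $f_A(w)$ over all contexts is $\frac12+d$, with $d>0$. Then*

$$\Pr(\text{consensus on }B\text{ within }t\text{ interactions})\le (t+1)e^{-2d^2(N-1)}.$$

*Proof.* See Appendix A.1.

Unless $f$ is deterministic, a bias toward $A$ strictly increases this average. Thus, among conformists, at most one value of the bias permits a lottery in subexponential time.

### 3.2 An open set of policies holds a fast lottery

**Theorem 2 (Robust lottery).** *Let $p\in(0,1)$ and $\varepsilon>0$, and let $A,B$ be two of $K=13$ labels. There are a context length $H$ and a nonempty open set $\mathcal U\subset\mathcal P_{13,H}$, with $f^0$ in its closure, such that the following holds. For every $f\in\mathcal U$ there is $C_f<\infty$ such that, for all sufficiently large $N$,*

$$
\begin{aligned}
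\Pr(\text{consensus on }A\text{ within }C_fN\log N\text{ interactions})&\ge p-\varepsilon,\\
\Pr(\text{consensus on }B\text{ within }C_fN\log N\text{ interactions})&\ge 1-p-\varepsilon.
\end{aligned}
$$

*Proof.* Combine Theorems 3 and 4 below. ∎

For example, take $p=\frac12$ and apply a small fixed bias $h$ to a policy in $\mathcal U$. Although $N|h|\to\infty$, the outcome remains an almost fair coin toss. The order $N\log N$ is optimal by the coupon-collector bound, since a positive fraction of the agents must each listen at least once.

### 3.3 Small departures from frequency matching realize any selection field

A *selection field* is a map $g:\Delta^{K-1}\to\mathbb R^K$ with $\sum_kx_kg_k(x)=0$. Its orbits solve $\dot x_k=x_kg_k(x)$.

Consider continuous-time finite Markov chains indexed by $N$, each with an observable $x(t)\in\Delta^{K-1}$. Call them a *$\delta$-realization of $g$* if there are a selection field $\tilde g$ with $\|\tilde g-g\|_{C^2}\le\delta$, a constant $v>0$, and stopping times $\zeta$ satisfying the following conditions. Conditions C1–C3 are required only before $\zeta$, and all constants are independent of $N$.

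- **C1.** The coordinate $x_k$ has drift $x_k(\tilde g_k(x)+O(1/N))$, variance rate $O(x_k/N)$, and jumps $O(1/N)$.
- **C2.** The covariance rate of $x$ is $\frac vN(\operatorname{diag}(x)-xx^\top+E)$, where $\|E\|\le\delta$.
- **C3.** Zero is absorbing for $x_k$, and otherwise $x_k\ge c_*/N$. For each $n$ there is $c_n>0$ such that, whenever $x_k\le n/N$, extinction of $k$ or $\zeta$ occurs within one time unit with conditional probability at least $c_n$.
- **C4.** With probability tending to one, $|x(0)-\mathbf 1/K|\le\delta$ and $\zeta>4\log N$.

**Theorem 3 (Realization).** *For every smooth selection field $g$ and every $\delta>0$, there are $H$ and a nonempty open set $\mathcal U\subset\mathcal P_{K,H}$, with $f^0$ in its closure, such that each $f\in\mathcal U$ gives a $\delta$-realization of $g$. Here interactions occur at a rate proportional to $N$, and before $\zeta$, $x_k=0$ exactly when no context contains $k$.*

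*Proof.* See Appendix A.2.

Realizing arbitrary dynamics in population models goes back to Smale [14], and polynomial selection has been encoded by sampling rules [15]. The additional work here is to eliminate the agents' memories while keeping relative accuracy for labels held by only a few agents.

### 3.4 A slowing clock lets sampling noise choose the winner

**Theorem 4 (A lottery field).** *For every $p\in(0,1)$ and $\varepsilon>0$, there are a smooth selection field $g$ on $\Delta^{12}$ and $\delta>0$ with the following property. In every $\delta$-realization of $g$, for all large $N$, the process reaches $e_A$ before time $\min(\zeta,4\log N)$ with probability at least $p-\varepsilon$. It reaches $e_B$ before that time with probability at least $1-p-\varepsilon$.*

*Proof.* See Appendices A.3–A.7.

Besides the candidates $A,B$, the construction uses four *timers* $P,Q,R,S$ and seven *mixers* $Y_1,\dots,Y_7$. The *depth* of a label is minus its log frequency, up to a bounded term. A rare label measures time, because it needs a time proportional to its depth to become common again. The population repeats the cycle in Table 1.

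| Phase | Ends on return of | Length | $P$ | $Q$ | $R$ | $S$ | $Y_i$ |
|---|---|---|---|---|---|---|---|
| Sleep | $P$ | $D$ | $0$ | $D$ | $D$ | $D$ | $D$ |
| Wake | $Q$ | $D$ | $0$ | $0$ | $2D$ | $2D$ | $2D$ |
| Reset | $R$ | $2D$ | $80D$ | $0$ | $0$ | $4D$ | $0$ |
| Mix | $S$ | $4D$ | $40D$ | $0$ | $0$ | $0$ | $0$ |

**Table 1: One cycle.** The last five columns give leading-order depths at the end of each phase. Since $P$ grows at rate 10, the next sleep has length $4D$.

During mixing, the $Y_i$ move chaotically. When $S$ returns, their state selects a candidate, which approaches consensus during the next sleep. The return of $P$ then undoes this choice, and the mean-field orbit cycles forever.

A finite population behaves differently. Once $D$ is of order $\log N$, the timer $P$ goes extinct, so the next choice is final. That last mixing phase is long enough to amplify noise of size $N^{-1/2}$ to order one. In this way, a single policy adjusts its waiting time to the population size.

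### 3.5 The same lottery occurs under natural selection

In the Moran process with fitness $\phi:\Delta^{K-1}\to(0,\infty)^K$, each step replaces a uniformly chosen individual by one of type $k$, drawn with probability proportional to $x_k\phi_k(x)$.

**Theorem 5 (Random fixation under fixed selection).** *For $K=13$ and every $p\in(0,1)$ and $\varepsilon>0$, there is a nonempty $C^2$-open set of fitness functions for which the Moran process, started from equal frequencies up to rounding, satisfies the two bounds of Theorem 2.*

*Proof.* Take $g,\delta$ from Theorem 4. Let $\phi=1+\eta g'$ with $\|g'-g\|_{C^2}<\eta$, and perform steps at rate $N/\eta$. With $\bar g'=\sum_kx_kg'_k$, the drift is $x_k(g_k'-\bar g')/(1+\eta\bar g')$. The covariance rate is $\frac2{\eta N}(\operatorname{diag}(x)-xx^\top+O(\eta))$, and $x_k$ jumps at rate $O(Nx_k)$. With probability bounded below, any $n$ given individuals are replaced within one time unit without reproducing. For small fixed $\eta$, conditions C1–C4 follow with $\zeta=\infty$. ∎

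## 4 Discussion and Conclusion

Drift and selection do not exhaust the generic behavior of mutual in-context learning. There is a third regime, in which consensus is as fast as under selection and the winner is as random as under drift. This does not contradict the predictions of [3] for QSG itself. It shows that they do not extend to all nearly neutral learners.

Two practical inferences therefore need further assumptions, such as conformity. Disagreement between repeated large runs does not imply that the agents are unbiased. Nor does adding agents necessarily make a collective decision reproducible.

Our construction has limits. We give no useful bounds on the context length, the size of $\mathcal U$, or the population size at which the asymptotics begin. Robustness holds at a fixed context length and among imitative policies, since spontaneous reintroduction of $P$ could restart the clock. We do not know the smallest number of labels that allows a fast robust lottery, or whether training produces such policies.

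## References

1. A. F. Ashery, L. M. Aiello, A. Baronchelli. Emergent social conventions and collective bias in LLM populations. *Sci. Adv.* 11, eadu9368 (2025).
2. A. Flint, L. M. Aiello, R. Pastor-Satorras, A. Baronchelli. Group size effects and collective misalignment in LLM multi-agent systems. arXiv:2510.22422.
3. H. Tanaka. When is collective intelligence a lottery? Multi-agent scaling laws for memetic drift in LLMs. arXiv:2603.24676.
4. M. Kimura. On the probability of fixation of mutant genes in a population. *Genetics* 47 (1962).
5. M. Berr, T. Reichenbach, M. Schottenloher, E. Frey. Zero-one survival behavior of cyclically competing species. *Phys. Rev. Lett.* 102, 048102 (2009).
6. E. Mossel. Consensus times for monotone aggregation dynamics. arXiv:2609.04468.
7. Y. Bakhtin. Noisy heteroclinic networks. *Probab. Theory Relat. Fields* 150 (2011).
8. M. V. Day. Conditional exits for small noise diffusions with characteristic boundary. *Ann. Probab.* 20 (1992).
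9. I. Kan. Open sets of diffeomorphisms having two attractors, each with an everywhere dense basin. *Bull. Amer. Math. Soc.* 31 (1994).
10. R. M. May, W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.* 29 (1975).
11. R. F. Fox, J. Keizer. Amplification of intrinsic fluctuations by chaotic dynamics in physical systems. *Phys. Rev. A* 43 (1991).
12. M. Dellnitz, M. Field, M. Golubitsky, A. Hohmann, J. Ma. Cycling chaos. *IEEE Trans. Circuits Syst. I* 42 (1995).
13. M. Doebeli, I. Ispolatov. Chaos and unpredictability in evolution. arXiv:1309.6261.
14. S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3 (1976).
15. F. Cordero, S. Hummel, E. Schertzer. General selection models: Bernstein duality and minimal ancestral structures. *Ann. Appl. Probab.* 32 (2022).
16. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31 (1979).
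17. J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer (2003).

## Appendix A: Proofs for Finite-Context Gossip

### A.1 Proof of Theorem 1: comparison with independent contexts

Generate an interaction by choosing the listener and an independent uniform $U\in[0,1]$. The message is $A$ if $U$ is at most the average of $f_A$ over the other agents. Run *shadow* contexts from the same initial state, with the same listeners, using the message $A$ exactly when $U\le\frac12$.

At each step the shadow contexts are independent and uniform, and they are independent of the next listener. By Hoeffding's inequality, the shadow average of $f_A$ over the other agents is below $\frac12$ with probability at most $e^{-2d^2(N-1)}$.

Suppose this does not happen at any of the first $t+1$ steps. By conformity and induction, every shadow $A$ is also a real $A$. After $t$ interactions, some real context therefore has $f_A>0$, which excludes consensus on $B$. ∎

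### A.2 Proof of Theorem 3: eliminating the contexts

**The policies.** Approximate $g$ in $C^2$ by polynomials $q_k$. After subtracting $\sum_jx_jq_j$ from each, we have $\sum_kx_kq_k=0$ on the simplex. Multiply monomials by powers of $\sum_jx_j$ so that every $q_k$ is homogeneous of degree $H-1$. Write

$$x_kq_k(x)=\sum_w\gamma_k^*(w)\,x_{w_1}\cdots x_{w_H},$$

with $\gamma^*$ symmetric in the entries of $w$. Comparing coefficients gives $\sum_k\gamma_k^*(w)=0$, and $\gamma_k^*(w)=0$ when $k\notin w$. So $\gamma^*$ is tangent to $\mathcal P_{K,H}$. For small $\eta_0$, the set

$$\mathcal U=\{f^0+\eta\gamma:\ 0<\eta<\eta_0,\ \gamma\text{ tangent to }\mathcal P_{K,H},\ |\gamma-\gamma^*|<\eta_0\}$$

is open in $\mathcal P_{K,H}$ and has $f^0$ in its closure.

**The mean-field equation.** For now, let interactions occur at rate $N$. Let $\mu$ be the empirical law of the contexts, let $\mu^-$ be its marginal on the first $H-1$ entries, and put $\pi=\sum_w\mu(w)f(w)$. Listeners with context $w$ hear $k$ at total rate

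$$N\mu(w)\pi_k+\tfrac N{N-1}\mu(w)\bigl(\pi_k-f_k(w)\bigr).\tag{1}$$

The first term gives the mean-field equation $\dot\mu=\pi\otimes\mu^--\mu$. Set $\alpha=2/(H+1)$ and

$$X(\mu)=\alpha\sum_w\mu(w)\sum_{j=1}^H\frac{H+1-j}{H}\,e_{w_j}.$$

An interaction changes $X$ by $\frac\alpha N(e_k-f^0(w))$, which has the form of the QSG mean update. Hence $\dot X=\alpha\eta\sum_w\mu(w)\gamma(w)$.

Extend the equation to signed $\mu$ of total mass one. At $\eta=0$, every product $x^{\otimes H}$ is an equilibrium with $X=x$. In the linearization there, the one-entry marginals of a perturbation $\xi$ satisfy

$$\dot\xi_1=\tfrac1H\textstyle\sum_j\xi_j-\xi_1,\qquad \dot\xi_j=\xi_{j-1}-\xi_j\quad(j\ge2).$$

These are $K-1$ copies of an irreducible Markov generator. On perturbations whose marginals all vanish, the linearization is $-I$ plus the nilpotent map $\xi\mapsto x\otimes\xi^-$. Thus zero has multiplicity exactly $K-1$, and all other eigenvalues have negative real part.

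**Exact slow coordinates.** We use Fenichel's theorem [16, Theorem 9.1] in the following form.

> Let $\dot X=\eta F_1$, $\dot y=F_2$ be smooth in $(X,y,\eta,\gamma)$. Suppose $X$ lies in a closed ball $\mathcal B$, $F_1$ vanishes near $\partial\mathcal B$, and the parameter $\gamma$ is bounded. At $y=0$, $\eta=0$, suppose that $F_2=0$ and that the spectrum of $\partial_yF_2$ lies in the open left half-plane. Then, for small $\eta$, there are an invariant graph $y=y_*(X)$ and a map $\Xi$, defined on a fixed neighborhood of $\{y=0\}$, with the following property. The orbit of each point $\mu$ of that neighborhood is within $Ce^{-ct}$ of the orbit on the graph that starts above $\Xi(\mu)$. Both $y_*$ and $\Xi$ are $C^4$, jointly with the parameters. At $\eta=0$, they equal $0$ and $X$ respectively.

Apply this with $y=\mu-X^{\otimes H}$, after multiplying $\eta\gamma$ by a cutoff in $X$ that equals one near the simplex. The field on the graph is $O(\eta)$-Lipschitz, so two distinct orbits on it cannot approach each other at rate $e^{-ct}$. Therefore $\Xi$ maps mean-field orbits to orbits of the reduced equation on the graph.

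**Absent labels.** The affine space $\mathbb A_k=\{\mu:\mu(w)=0\text{ whenever }k\in w\}$ is invariant, and Fenichel's theorem also applies inside it. Its invariant graph consists of complete orbits in the attracted neighborhood, so it lies in the full graph. It follows that the reduced equation preserves $\{x_k=0\}$ and that $\Xi_k=0$ on $\mathbb A_k$.

The reduced equation therefore has the form $\dot x_k=\alpha\eta\,x_k\tilde g_k(x)$, where

$$x_k\tilde g_k(x)=\sum_w\bigl(x^{\otimes H}+y_*(x)\bigr)(w)\,\gamma_k(w).$$

Division by $x_k$ costs one derivative. Hence $\tilde g\to q$ in $C^2$ as $\eta_0\to0$.

Let $m_k$ be the fraction of contexts containing $k$. Then $X_k\asymp m_k$, and $\mu$ is within distance $2m_k$ of $\mathbb A_k$. The function $\Xi_k-X_k$ vanishes on $\mathbb A_k$ and is $O(\eta)$ in $C^3$. On a smaller neighborhood of $\{y=0\}$, we conclude that

$$\Xi_k=X_k+O(\eta m_k)\asymp m_k,$$

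and that the first two derivatives of $\Xi_k$ in directions parallel to $\mathbb A_k$ are $O(m_k)$.

**Verification of C1–C4.** Set $x=\Xi(\mu)$ and speed up time by the factor $1/(\alpha\eta)$. Fix a label $i$, and separate two kinds of transition in (1).

- Transitions with $k=i$ or $i\in w$ have total rate $O(Nm_i)$, and their correction terms in (1) total $O(m_i)$. Each changes $x_i$ by $O(1/N)$, with Taylor remainder $O(N^{-2})$.
- All other transitions are parallel to $\mathbb A_i$. Their rates total $O(N)$ and their corrections total $O(1)$. Each changes $x_i$ by $O(m_i/N)$, with remainder $O(m_i/N^2)$.

Summing proves C1.

At $\eta=0$ and $\mu=x^{\otimes H}$, the leading covariance rate in the original time scale is $\frac{\alpha^2}N(1+\frac1H)(\operatorname{diag}(x)-xx^\top)$. By continuity, C2 holds with $v=\alpha(1+1/H)/\eta$ on a small neighborhood of $\{y=0\}$, provided $\eta_0$ is small. Let $\zeta$ be the exit time from this neighborhood.

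For C3, use $x_k\asymp m_k$ and the fact that $Nm_k$ is an integer. If boundedly many agents hold $k$, then with probability bounded below, none of them speaks and each listens $H$ times in the next time unit.

Finally, $\mu(0)$ converges to the uniform product law. By exponential stability of $\{y=0\}$ at $\eta=0$ and continuity in $\eta$, a smaller neighborhood is mapped strictly into itself in a fixed time, while staying away from the exit boundary. Over that time, the chain departs from the flow by a fixed amount with probability $O(1/N)$, by Doob's and Gronwall's inequalities. A union bound over $O(\log N)$ intervals gives C4. ∎

### A.3 Construction of the lottery field

It suffices to prove Theorem 4 with $4\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$.

**The mixer.** Put

$$\lambda=200,\qquad \Theta=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad r_0=\lambda^{-1}\log\tfrac{3+\sqrt5}2.$$

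Let $M$ be $\mathbb T^2\times\mathbb R$ modulo $(\theta,r+r_0)\sim(\Theta\theta,r)$, with the flow $\varphi_t(\theta,r)=(\theta,r+t)$. In eigen-coordinates $\theta_u,\theta_s$ of $\Theta$, the fields

$$e_u=e^{-\lambda r}\partial_{\theta_u},\qquad e_s=e^{\lambda r}\partial_{\theta_s},\qquad \partial_r$$

form a global frame. The flow multiplies them by $e^{\lambda t}$, $e^{-\lambda t}$ and $1$. Write $Y\oplus a$ for the point reached from $Y\in M$ by following $e_u$ for time $a$.

By Whitney's theorem, embed $M$ in $(1,2)^7$. Its normal bundle is stably trivial and has rank $4>\dim M$, so it is trivial. On a tubular neighborhood, let $V$ be the product of the flow $\varphi$ with unit-rate contraction of the four normal coordinates. Extend $V$ smoothly, with compact support in $(1,2)^7$, and fix $Y^*\in M$.

**Lemma 1 (Target sets).** *There are disjoint compact sets $M_A,M_B\subset M$ and a number $\varsigma_0$ with the following property. For every $Y\in M$, every $\varsigma\ge\varsigma_0$, and a standard normal $Z$,*

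$$\Pr(Y\oplus\varsigma Z\in M_A)\ge p-\varepsilon,\qquad \Pr(Y\oplus\varsigma Z\in M_B)\ge1-p-\varepsilon.$$

*Proof.* For $0\le r\le r_0$, set

$$\psi(\theta,r)=(1-r/r_0)\cos2\pi\theta_1+(r/r_0)\cos2\pi(\Theta\theta)_1.$$

This function is continuous on $M$. On each torus it is a nonconstant trigonometric polynomial, so its level sets are null. Hence

$$\Psi(\theta,r)=\operatorname{Leb}\{\theta':\psi(\theta',r)\le\psi(\theta,r)\}$$

is continuous on $M$ and uniformly distributed on each torus. Take $M_A=\{\Psi\le p-\varepsilon/4\}$ and $M_B=\{\Psi\ge p+\varepsilon/4\}$.

The direction $e_u$ has irrational slope. Every nontrivial Fourier coefficient of the law of $Y\oplus\varsigma Z$ on its torus therefore tends to zero as $\varsigma\to\infty$, uniformly in $Y$. By Fejér approximation, expectations of continuous functions converge uniformly to their torus averages. Apply this to continuous functions of $\Psi$ that approximate the two indicators from below. ∎

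**Coordinates.** Let $\ell=\log(x_A/x_B)$. Give every other label $k$ the *level* $z_k=b_kx_k/(x_A+x_B)$, where the constants $b_k>0$ are chosen in A.4. We denote each level by the name of its label, and define depth as $-\log z_k$.

Fix a smooth function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\beta'>0$ in between and $\beta(\frac12)=\frac12$. Write $[z]_j=\beta(z-j)$, a switch that turns on between levels $j$ and $j+1$. Define four gates:

$$
\begin{aligned}
\chi_{\rm sleep}&=1-[Q]_4,&\chi_{\rm reset}&=[Q]_5(1-[R]_2),\\
\chi_{\rm mix}&=[Q]_5[R]_3(1-[S]_1),\qquad&\chi_{\rm read}&=[Q]_5\,S\,\beta'(S-2).
\end{aligned}
$$

**Equations.** Each timer $z\in\{P,Q,R,S\}$ obeys

$$\dot z/z=(1-[z]_7)G_z-[z]_7,\tag{2}$$

where

$$
\begin{aligned}
G_P&=10-50\chi_{\rm reset},\\
G_Q&=2(1-[S]_4)\bigl\{1-(1-[P]_1)(1-[Q]_3)\bigr\}-1,\\
G_R&=2[Q]_1-1,\qquad G_S=2[R]_1-1.
\end{aligned}
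$$

Thus $G_Q=1$ if $S\le4$ and either $P\ge2$ or $Q\ge4$. It equals $-1$ if $S\ge5$, or if both $P\le1$ and $Q\le3$. The remaining equations are

$$\dot Y_i=-\chi_{\rm sleep}Y_i+2\chi_{\rm reset}Y_i(Y_i^*-Y_i)+\chi_{\rm mix}V_i(Y),\tag{3}$$

$$\dot\ell=(\chi_{\rm sleep}-2\chi_{\rm reset}-\chi_{\rm mix})\kappa(\ell)+\chi_{\rm read}\Phi(Y).\tag{4}$$

Here $\kappa$ is smooth, odd and nondecreasing, with $\kappa(\ell)=\ell$ on $[0,\frac12]$ and $\kappa=1$ on $[2,\infty)$. The smooth function $\Phi:\mathbb R^7\to[-3,3]$ equals $3$ on $\varphi_{t_*}(M_A)$ and $-3$ on $\varphi_{t_*}(M_B)$, where $t_*=\int_{1/2}^2(1-[S]_1)\,dS/S$.

Multiply (2)–(4) by a smooth cutoff that equals one when all levels are at most 9 and vanishes when some level exceeds 10. Write the result as $\dot\ell=F_\ell$, $\dot z_k=z_kF_k$, and set

$$F_A=\frac{x_B}{x_A+x_B}F_\ell,\qquad F_B=-\frac{x_A}{x_A+x_B}F_\ell,\qquad g_k=F_k-\sum_jx_jF_j.$$

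The selection field $g$ induces these equations. It is smooth on the closed simplex, because $\kappa$ is constant near $\pm\infty$ and the cutoff vanishes near $x_A+x_B=0$.

### A.4 The clock tolerates errors

A path is a *$\delta$-orbit* if $\ell$ and the log levels satisfy the integral forms of (2)–(4), with error at most $3\delta(1+t'-t)$ on every interval $[t,t']$. The equations are Lipschitz in these coordinates. Over bounded times, a $\delta$-orbit is therefore within $O(\delta)$ of an exact orbit.

A *sleeping state* is one with $P\le1$, $Q,R,S\in[1/L_0,2/3]$, $Y_i\in[1/L_0,3]$ and $|\ell|\le L_0$. A timer *returns* when it reaches level 1. The *midpoint* of a cycle with sleep length $D$ is the time $2D$ after $R$ returns.

**Lemma 2 (One cycle).** *There are $L_0,D_0,\rho>0$, independent of the $b_k$, such that the following holds for small $\delta$. Let a $\delta$-orbit start in a sleeping state, and let $P$ return after time $D\ge D_0$.*

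1. *The orbit follows Table 1, with each entry accurate to within $D/10$. No depth exceeds its column maximum by more than $D/10$ after the initial sleep. All levels stay below 9, and $|\ell|\le3D$. Within total time $9D$, the orbit reaches a new sleeping state.*
2. *From the midpoint until $S$ returns, $\operatorname{dist}(Y,M)$, $|\ell|$, $|Q-7.5|$ and $|R-7.5|$ are all $O(\delta+e^{-cD})$.*
3. *Suppose that at some time during mixing, $Y$ is within $\rho$ of $M_A$ and $(\ell,Q,R,S)$ is within $\rho$ of $(0,7.5,7.5,\frac12)$. Then the new sleeping state has $\ell\ge2$. With $M_B$ in place of $M_A$, it has $\ell\le-2$.*

*Once $Q$ has reached 6, the equation for $P$ is needed only for the claims about $P$. The other claims require only that $P$ stay below 9, and below 1 from the return of $S$ until the new sleeping state.*

*Proof.* A timer with $G_z\ge1$ climbs from 1 to 7 in bounded time. It then stays in $(6,9)$ for as long as $G_z\ge1$. All lengths and depths below have errors $O(1+\delta D)$. These are at most $D/10$ when $D_0$ is large and $\delta$ is small.

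*Sleep.* Only $\chi_{\rm sleep}$ is on. The labels $Q,R,S,Y_i$ decay at rate 1, and $|\ell|$ grows at rate at most 1.

*Wake.* Once $P\ge2$, the timer $Q$ grows at rate 1 from depth $D$. Meanwhile $R,S,Y_i$ decay to depth $2D$, and $|\ell|$ reaches at most $2D$.

*Reset.* Before $Q$ reaches 5, $P$ does not decay. By then $Q$ sustains itself. Once $Q\ge6$, only $\chi_{\rm reset}$ is on. The timer $R$ returns from depth $2D$ in time $2D$. During this time $P$ decays at rate 40, and $S$ reaches depth $4D$. Since $2Y_i^*>2$, each $Y_i$ recovers within time $D$ and then converges exponentially to $Y_i^*$. Likewise $\ell$ converges to zero. The remaining errors are $O(\delta+e^{-cD})$.

*Mix.* As $R$ passes from 2 to 4, the reset gate closes and the mix gate opens. The timer $S$ returns from depth $4D$ in time $4D$, while the depth of $P$ falls from $80D$ to $40D$. The normal coordinates of $Y$ and the quantities $\ell$, $Q-7.5$, $R-7.5$ contract exponentially. Comparison with exact orbits on successive unit intervals proves part 2.

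*Readout.* On an exact orbit starting from $Y\in M$, $\ell=0$ and $S=\frac12$, the mixer stops at $\varphi_{t_*}(Y)$ when $S=2$. While $S$ passes from 2 to 3, only $\chi_{\rm read}$ is on, and its time integral is 1. So $\ell$ becomes $\Phi(\varphi_{t_*}(Y))$. Afterwards $|\ell|$ does not decrease.

*Collapse.* Once $S\ge5$, the timer $Q$ decays. Both $R$ and $S$ stay high until $Q\le2$. From then on $Q$ decays regardless of $S$, because $P\le1$. Next $R$ decays, and then $S$. Only $\chi_{\rm sleep}$ can be on during this stage.

Readout and collapse take bounded time, so comparison with the exact orbit proves part 3. End the cycle when $Q,R,S\le\frac12$. The bounds on this state do not depend on the incoming $L_0$, and we use them to fix $L_0$. ∎

Choose the $b_k$ so that $x=\mathbf 1/13$ has $P=e^{-20D_0}$, $Q=R=S=\frac12$ and $Y=Y^*$. This completes the definition of $g$. For small $\delta$, C4 puts the initial state among the sleeping states, with first sleep length between $D_0$ and $3D_0$.

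From now on, $c$, $C$ and the constants in bounds involving $\delta$ depend only on $g$. Terms that vanish as $N\to\infty$ may also depend on the realization. All processes are stopped at $\zeta$, and $o_P$ and $O_P$ denote bounds in probability.

### A.5 Rare labels follow their growth rates until extinction

**Lemma 3 (Tracking).** *Until label $k$ is extinct,*

$$\log x_k(t)=\log x_k(0)+\int_0^t\tilde g_k(x(s))\,ds+E_k(t)+E_k'(t).$$

*Uniformly for $t\le4\log N$, we have $E_k=o_P(1)$ and $E_k'=o_P(\log N)$. Moreover, $E_k'$ changes only while $x_k<N^{-1/2}$. The same holds for $x_A+x_B$, with the corresponding weighted average of growth rates.*

*Proof.* Fix a large $n$. When $x_k\ge n/N$, condition C1 and Taylor's formula show that $\log x_k$ has drift $\tilde g_k+O(1/(Nx_k))$ and variance rate $O(1/(Nx_k))$. Split the accumulated error according to the pre-jump value of $x_k$, and apply Doob's inequality to each part.

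- The range $x_k\ge N^{-1/2}$ contributes $O_P(N^{-1/4}\sqrt{\log N})$. This part is $E_k$.
- The range $n/N\le x_k<N^{-1/2}$ contributes $O(n^{-1}\log N)+O_P(\sqrt{\log N})$.
- By C3, the expected total time spent in $0<x_k<n/N$ is at most $1/c_n$. Extend the logarithm from $[c_*/N,1]$ to $[0,1]$, with first two derivatives $O(N)$ and $O(N^2)$. In this range its drift and variance rate are bounded for fixed $n$, so the contribution is $O_P(1)$.

Since $n$ is arbitrary, the last two parts sum to $o_P(\log N)$. The proof for $x_A+x_B$ is the same. ∎

### A.6 The wake-up timer dies before the final choice

While all levels are below 10, $x_A+x_B$ is bounded below. By Lemma 3, with probability tending to one, the process is a $\delta$-orbit apart from additional errors $o(\log N)$ in labels rarer than $N^{-1/2}$. A living label has frequency at least $c_*/N$, and a label can die only from frequency $O(1/N)$.

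Consider a cycle with sleep length $D\le(\log N)/14$. By Lemma 2, every label other than $P$ has frequency at least $ce^{-4.1D}>N^{-1/2}$. So only $P$ can incur an additional error.

- If $D\le(\log N)/200$, then $x_P\ge ce^{-80.1D}>N^{-1/2}$ after the sleep. The next sleep has length between $3D$ and $5D$.
- If $D>(\log N)/200$, the additional error in $\log P$ is $o(D)$ until extinction, so the rest of Lemma 2 still applies. If $P$ is alive at the midpoint, it had frequency at least $c_*/N$ when mixing began, and now has frequency at least $e^{19D}/N$. It then survives and returns. Again the next sleep has length between $3D$ and $5D$.
- If $D\ge(\log N)/70$, then $P$ is extinct by the end of reset. Otherwise its depth would exceed $79D>1.1\log N$.

By induction, there is a first cycle at whose midpoint $P$ is extinct, and its sleep length satisfies

$$\tfrac1{200}\log N\le D\le\tfrac1{14}\log N.$$

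Call this midpoint $t_0$. It is a stopping time, and at that time

$$P=0,\qquad 0<S\le N^{-1/150}.\tag{5}$$

All cycles up to and including this one take at most $9\cdot\frac32\cdot\frac1{14}\log N<\log N$ time units.

Suppose this last cycle ends with $\ell\ge2$. Since $P$ cannot return, all remaining timers and mixers decay at rate $1-O(\delta)$, and $\ell$ increases at that rate. By Lemma 3, every label except $A$ dies within a further time $2\log N$. Symmetrically, $\ell\le-2$ gives consensus on $B$. It remains to estimate the probabilities of the two events in part 3 of Lemma 2.

### A.7 Proof of Theorem 4: amplifying the sampling noise

**Coordinates during mixing.** Work on the face $P=0$, in a fixed neighborhood of the states described in part 2 of Lemma 2. A smooth vector field on a line can be smoothly linearized at a simple zero. Do this for $Q$ and $R$ at 7.5. Let $\mathbf b\in\mathbb R^8$ collect these two coordinates, the four normal coordinates of $Y$, $\ell$ and $S$. The equations for $g$ are then $\dot\theta=0$, $\dot r=1$, and a diagonal linear equation for $\mathbf b$. Seven coordinates of $\mathbf b$ contract, and $\dot S=S$.

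Take a state $x$ with $0<S<\frac12$ whose seven contracting coordinates are $O(\delta)$. Let $\bar x(t)$ be its orbit under $\tilde g$. Those coordinates remain $O(\delta)$, and $\bar S$ reaches $\frac12$ at some time $\tau$. On the universal cover of $M$, measure deviations from this orbit by

$$\xi=(\xi_u,\xi')=\bigl(e^{\lambda\bar r}(\theta_u-\bar\theta_u),\ e^{-\lambda\bar r}(\theta_s-\bar\theta_s),\ r-\bar r,\ \mathbf b-\bar{\mathbf b}\bigr).$$

Fix a small $c_0$. In the slab $|\xi'|\le c_0$, the $\tilde g$-equation for $\xi$ is $\dot\xi=\Lambda\xi$ plus a perturbation. Here $\Lambda=\operatorname{diag}(\lambda,\Lambda')$, and $\Lambda'$ is diagonal with entries at most 1. The perturbation vanishes at $\xi=0$, and its first two derivatives are $O(\delta)$. These bounds are uniform in $\xi_u$, because $M$ is compact and the frame depends only on $r$.

By C1 and C2, the random process started at $x$ satisfies, until it leaves the slab,

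$$d\xi=\bigl(\Lambda_t\xi+O(\delta|\xi|^2)+O(1/N)\bigr)\,dt+dW,\qquad \Lambda_t=\Lambda+O(\delta).\tag{6}$$

The martingale $W$ has jumps $O(1/N)$ and covariance rate at most $C\nu^2$, where $\nu=\sqrt{v/N}$. We stop $W$ when the process leaves the slab.

**One direction dominates.** Let $J(t,s)$ be the propagator of $\Lambda_t$, and put $j(t)=\|J(\tau,t)\|$. We claim that, for $s\le t\le\tau$,

$$\|J(t,s)\|\ge e^{199(t-s)},\qquad j(t)\|J(t,s)\|\le Cj(s).\tag{7}$$

For $C\delta\le a\le1$, the cone $\{|\xi'|\le a\xi_u\}$ is invariant. Indeed, on its boundary the derivative of $|\xi'|-a\xi_u$ is at most $((1-\lambda)a+O(\delta))\xi_u<0$. Inside the cone, $\dot\xi_u\ge199\xi_u$. This gives the first bound.

For a unit vector $w\perp e_u$, the images of $e_u\pm w$ lie in the cone with $a=1$. Their first coordinates are nonnegative and sum to $2J_{uu}$. Hence $\|J\|\asymp J_{uu}$. The transposed system, run backwards, has the same form. Thus both $J(t,s)e_u$ and $\omega_t:=J(\tau,t)^\top e_u$ make an angle $O(\delta)$ with $e_u$. It follows that $J_{uu}(\tau,s)\ge\frac12J_{uu}(\tau,t)J_{uu}(t,s)$, which gives the second bound. In particular,

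$$e^{199(\tau-t)}\le j(t)\le Cj(0)e^{-199t},\qquad |\omega_t|\asymp j(t).\tag{8}$$

**The decisive time.** Write $\mathcal E(x)=j(0)$ for the amplification that remains at state $x$. Fix a large $\sigma$, to be specified below. By (5) and (8), $\mathcal E(x(t_0))\ge N^{199/200}\gg\sigma/\nu$. When $S$ is of order one, $\mathcal E$ is bounded. Hence

$$t_1=\inf\{t\ge t_0:\ \nu\mathcal E(x(t))\le\sigma\}$$

occurs before $S$ reaches $\frac12$. We claim that

$$c\sigma\le\nu\mathcal E(x(t_1))\le\sigma.\tag{9}$$

To see this, use the orbit from $x(t_1)$ as reference, and compare it with the $\tilde g$-orbit from the pre-jump state $x'$. Their initial deviation is $O(1/N)$. Duhamel's formula and (7)–(8) give

$$j(t)|\xi(t)|\le O(N^{-1/2})+C\delta\sup_{s\le t}\bigl(j(s)|\xi(s)|\bigr)^2.$$

By continuity, $j(t)|\xi(t)|=O(N^{-1/2})$ throughout. So $\int_0^\tau|\xi|\,dt=o(1)$, and the two orbits reach $S=\frac12$ at times differing by $o(1)$.

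The linearization along the second orbit is $\Lambda_t+O(|\xi(t)|)$. Its propagator $J'$ therefore satisfies

$$j(t)\|J'(t,0)\|\le Cj(0)+C\int_0^t|\xi(s)|\,j(s)\|J'(s,0)\|\,ds.$$

Gronwall's inequality gives $\mathcal E(x')\le C\mathcal E(x(t_1))$. Since $\nu\mathcal E(x')>\sigma$, this proves (9).

The properties established at $t_1$ depend only on the past, and they hold with probability tending to one. Condition on such a past, and reset time so that $t_1=0$.

**The response is almost linear.** Put $\xi^{\rm lin}(t)=\int_0^tJ(t,s)\,dW_s$. Splitting at integer times,

$$\xi^{\rm lin}(t)=\sum_{n\le t}J(t,n)I_n(t),\qquad I_n(t)=\int_n^{t\wedge(n+1)}J(s,n)^{-1}\,dW_s.$$

Doob's inequality gives $\mathbb E\sup_t|I_n(t)|\le C\nu$. By (7)–(9),

$$\mathbb E\sup_{t\le\tau}j(t)|\xi^{\rm lin}(t)|\le C\nu\sum_{n\le\tau}j(n)\le C\sigma.$$

Choose $L$, depending only on $g,\sigma,\varepsilon$, so that this supremum is at most $L/2$ with probability at least $1-\varepsilon$.

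Up to and including the first time at which $j(t)|\xi(t)|>L$ or $|\xi'(t)|>c_0$, we have

$$j(t)|\xi(t)-\xi^{\rm lin}(t)|\le C\delta L^2+o(1),\qquad |\xi'(t)|\le C\delta L+o_P(1).\tag{10}$$

The first bound follows from (6), (7), $\int_0^\tau ds/j(s)\le C$, and $\int_0^\tau j(s)\,ds=O(\sqrt N)$.

For the second, apply Duhamel's formula with $\Lambda'$. The perturbation is $O(\delta|\xi|)$, so it contributes at most $C\delta L\int_0^\tau e^{\tau-s}j(s)^{-1}\,ds\le C\delta L$. By integration by parts, the noise and the $O(1/N)$ drift contribute $O_P(\nu(1+\tau)^2e^\tau)$. This tends to zero, because $e^\tau\le(\sigma/\nu)^{1/199}$.

If $\delta$ is small in terms of $L$, then (10) rules out both exits on the event above. So (10) holds at time $\tau$ with probability at least $1-\varepsilon-o(1)$.

**The displacement is almost Gaussian.** The variable $\xi_u^{\rm lin}(\tau)=\int_0^\tau\omega_s\cdot dW_s$ is the terminal value of a martingale with jumps $O(N^{-1/2})$.

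Let $\Sigma(x)$ be the covariance $\operatorname{diag}(x)-xx^\top$, expressed in our frame. Under this covariance, the vector $(\log Y_i)_i$ has covariance matrix

$$\operatorname{diag}(1/x_{Y_i})+\mathbf 1\mathbf 1^\top/(x_A+x_B)\succeq I.$$

The unstable coordinate depends only on $Y$ and has nonvanishing differential. Hence $\Sigma_{uu}\ge c$, while $\|\Sigma\|\le C$. Recall that $\omega_s$ is within angle $O(\delta)$ of $e_u$, and note that $j(s)\asymp j(0)$ for $s\le1$. With (8) and (9), this gives

$$\varsigma^2:=\nu^2\int_0^\tau\omega_s^\top\Sigma(\bar x(s))\,\omega_s\,ds\asymp\sigma^2.$$

On bounded time intervals, $\xi\to0$ in probability. By (8), later times contribute an exponentially small tail to the variation. Condition C2 therefore shows that the martingale's terminal predictable variation is

$$\varsigma^2+O(\delta\sigma^2)+o_P(1).$$

We use the martingale central limit theorem [17, Chapter VIII]: if square-integrable martingales start at zero, their jumps vanish uniformly, and their terminal predictable variations converge in probability to a constant, then their terminal values converge in law to the centered normal with that variance.

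Stop our martingale when its variation reaches $\varsigma_1^2=\varsigma^2-C\delta\sigma^2$, with $C$ large enough that this happens with probability tending to one. Applying the theorem along subsequences shows that the stopped value has vanishing Prokhorov distance from $\varsigma_1Z$. The remaining variation is $O(\delta\sigma^2)$ with probability tending to one. By Chebyshev's inequality, the remaining increment is at most $C\sigma\sqrt{\delta/\varepsilon}$, except with probability $\varepsilon+o(1)$.

**Conclusion.** Choose $\sigma$ so that $\varsigma_1\ge\varsigma_0$ for all small $\delta$. Then choose $L$ as above. Finally, choose $\delta$ so that $\delta L^2$ and $\sigma\sqrt{\delta/\varepsilon}$ are sufficiently small compared with $\rho$ and $c_0$.

By (10), at time $\tau$ the mixer is close to $\bar Y\oplus\xi_u^{\rm lin}(\tau)$, where $\bar Y$ is the projection to $M$ of the reference mixer state. At the same time, $(\ell,Q,R,S)$ is within $\rho$ of $(0,7.5,7.5,\frac12)$. By Lemma 1, the hypothesis in part 3 of Lemma 2 holds for $M_A$ with probability at least $p-3\varepsilon-o(1)$. It holds for $M_B$ with probability at least $1-p-3\varepsilon-o(1)$.

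Remove the conditioning and intersect with the tracking event of A.6, whose probability tends to one. The two events then give absorption at $e_A$ and $e_B$, respectively, before time $\min(\zeta,4\log N)$. This proves Theorem 4, and with it Theorems 2 and 5. ∎
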